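# Exact rates and corrected credible bounds for disparity posteriors in controlled branching processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** González, Minuesa, del Puerto and Vidyashankar proved that the disparity-based posterior of a supercritical controlled branching process is asymptotically normal, and that its mean and mode are efficient. We determine the speed of these limits for light-tailed offspring laws, allowing misspecification. Let $\rho$ be the growth rate of the process and $\gamma$ the decay rate of its return probabilities. If $\gamma\ge\rho^{-1/2}$, the normal approximation for the estimators after $n$ generations has error $\gamma^{n}e^{o(n)}$. If $\gamma<\rho^{-1/2}$, we obtain an explicit expansion with remainder $O(\rho^{-n/2})$. Its leading term has order $n\rho^{-n/2}$ for finitely supported laws, and order $n^2\rho^{-n/2}$ for the Hellinger distance with geometric offspring. Under the model, a shift of the posterior removes this term without any knowledge of the control laws.

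## 1 Introduction

In a controlled branching process (CBP), a random mechanism decides how many individuals of each generation reproduce. A few unusually large families can ruin likelihood inference on the offspring law. This led to minimum disparity estimators for branching data [18, 7], in the framework of Lindsay [13]. Hooker and Vidyashankar [10] put a disparity in place of the log-likelihood in Bayes' formula. González, Minuesa, del Puerto and Vidyashankar [8] carried that construction over to CBPs. Their main results, Theorems 4–7, give asymptotic normality of the posterior, its mean and its mode, without a rate.

Normal limits for other generalized posteriors appear in [15, 14, 4], and expansions of posterior densities go back to Johnson [11]. For branching processes, Berry–Esseen bounds are known for the ratio of consecutive generation sizes and for weighted averages of such ratios [9, 3, 2]. The estimators of [8] pool the whole tree, so their sample size depends on every observation before the last generation. Woodroofe [19] and Woodroofe and Coad [20] studied such dependence in sequential analysis. They expanded coverage probabilities averaged over the parameter, and corrected the pivots accordingly. Our correction follows that idea, but our expansion holds at a fixed offspring law. We know of no earlier exact rate for a pooled estimator, even for Harris's estimator of a Galton–Watson mean.

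This paper sharpens the theorems of [8] in three ways.

1. We identify the leading error of the normal approximation. One part is genealogical: every generation, however small, contributes the same bias. The other part comes from sparsely occupied offspring classes, whose effect on small samples is well known (see [5]).
2. We locate a phase transition in the rate. It is governed by harmonic moments, whose own transition was found by Ney and Vidyashankar [16] for Galton–Watson processes; see [6] for CBPs.
3. We construct corrected estimators and credible bounds with error $O(\rho^{-n/2})$.

Our conditions on tails and controls are stronger than those of [8]. We prove that the growth condition of [8] alone permits arbitrarily slow convergence. On the other hand, we do not assume any limit theorem for the minimum disparity estimator, as hypothesis (H6) of [8] does.

Sections 2 and 3 introduce the process and the estimators. The results are stated in Section 4, applied in Section 5 and discussed in Section 6. All proofs are in Section 7.

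## 2 The probability model

Fix $Z_0\ge1$ and let
$$M_l=\phi_l(Z_l),\qquad Z_{l+1}=\sum_{j=1}^{M_l}X_{lj},\qquad l\ge0.$$
The $X_{lj}$ are i.i.d. copies of a variable $X$ with law $p=\{p_k\}_{k\ge0}$ and mean $m$. The controls $\{\phi_l(k)\}_{k\ge0}$ take values in the non-negative integers. They are independent over $l$ and independent of the $X_{lj}$, and the law of $\phi_l(k)$ does not depend on $l$. Put
$$\Delta_l=M_0+\dots+M_l,\qquad \Delta_{-1}=0,\qquad \Delta=\Delta_{n-1},\qquad \mathcal S=\{Z_l\to\infty\}.$$
We observe the family sizes of the $\Delta$ progenitors of generations $0,\dots,n-1$. Their empirical law is $\hat p_n$.

**(A1)** $X$ has finite moments of all orders.

**(A2)** $\phi_0(0)=0$ and $P[\mathcal S]>0$. There are $\tau>0$ and $\eta\in(0,1/4]$ such that $\rho=\tau m>1$ and, for all $k\ge1$ and $r\ge2$,
$$|E\phi_0(k)-\tau k|\le Ck^{1/2-\eta},\qquad E|\phi_0(k)-\tau k|^r\le C_rk^{r/2}.$$

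Let $\mathcal I$ be the set of states that the chain $\{Z_l\}$ visits with positive probability on $\mathcal S$. Define its decay rate $\gamma$ and the exponent $\alpha\in[0,\infty]$ by
$$\gamma=\rho^{-\alpha}=\sup_{i\in\mathcal I,\ t\ge1}P[Z_t=i\mid Z_0=i]^{1/t}.$$

## 3 Bayesian estimators using disparity measures

Let $\{p(\theta):\theta\in\Theta\}$, $\Theta\subseteq\mathbb R$, be a measurable family of laws with common support $\mathcal K$. Let $G$ be strictly convex and continuous on $[-1,\infty)$ and smooth on $(-1,\infty)$, with $G(0)=G'(0)=0$ and $G''(0)=1$. For a prior density $\pi$, the disparity and the $D$-posterior are
$$D(q,\theta)=\sum_{k\in\mathcal K}p_k(\theta)\,G\Big(\frac{q_k}{p_k(\theta)}-1\Big),\qquad \pi_n(\theta)\propto e^{-\Delta D(\hat p_n,\theta)}\pi(\theta).$$
Write $\hat\theta_n$ for the minimizer of $D(\hat p_n,\cdot)$. Write $\theta_n^*$, $\theta_n^+$ and $\theta_n(a)$ for the mean (EDAP), the mode (MDAP) and the $a$-quantile of $\pi_n$. An undefined statistic is given a fixed arbitrary value.

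The residual adjustment function is $A(\delta)=(1+\delta)G'(\delta)-G(\delta)$. For $y>0$ put
$$B_0(y)=G(y^2-1),\qquad B_{j+1}(y)=\tfrac12yB_j'(y)-B_j(y),$$
so that $B_1(y)=A(y^2-1)$. Dots denote derivatives in $\theta$, and $u_k=\dot p_k/p_k$. The following hypotheses refer to an interior point $\theta_p$ of $\Theta$ and an open interval $\Theta_0$ around it.

**(A3)** On $\Theta_0$, each $\log p_k(\theta)$, $k\in\mathcal K$, is $C^4$, and its derivatives of orders 1 to 4 are bounded by $C(1+k)^C$. Also $\sum_kk^r\sup_{\Theta_0}p_k(\theta)<\infty$ for every $r$.

**(A4)** The disparity satisfies:

- (a) $B_1'',\dots,B_4''$ are bounded.
- (b) $D$ is finite, and $\sup_\theta|D(q,\theta)-D(p,\theta)|\to0$ as $\|q-p\|_1\to0$.
- (c) Either $B_1'(0+)=0$, or $p_k(\theta_p)\le C(1+k)^Cp_k$ whenever $p_k>0$.
- (d) $\inf_{|\theta-\theta_p|\ge\delta}D(p,\theta)>D(p,\theta_p)$ for every $\delta>0$, and the constants $J$ and $\sigma$ below are positive.

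**(A5)** $\pi$ is positive and $C^2$ on $\Theta_0$, and $\int|\theta|\pi(\theta)\,d\theta<\infty$. In statements about $\theta_n^+$, $\pi$ is also bounded.

Let $\psi$ be the function $k\mapsto u_k(\theta_p)A'(p_k/p_k(\theta_p)-1)1_{\mathcal K}(k)$ on the support of $p$, centred so that $E\psi(X)=0$. Let $q_N$ be the empirical law of $N$ independent copies of $X$, with $N$ deterministic. Set
$$J=\ddot D(p,\theta_p),\quad \sigma^2=E\psi(X)^2,\quad \kappa=\frac{E[X\psi(X)]}{2m},\quad \mu_N=-N\,E\dot D(q_N,\theta_p).$$

**Remark 1.**

(a) The Hellinger distance has $B_1(y)=2(y-1)$. The negative exponential disparity has $B_1(y)=2-(1+y^2)e^{1-y^2}$. Both satisfy (A4)(a)–(b), and the second satisfies (A4)(c) for every $p$.

(b) Suppose $p=p(\theta_0)$. Then $\theta_p=\theta_0$, (A4)(c) is automatic, and $J=\sigma^2=I(\theta_0)$, the Fisher information. Moreover $\kappa=\dot m(\theta_0)/(2m(\theta_0))$ and $\mu_N=\mu_N(\theta_0)$, where
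$$\mu_N(\theta)=\sum_ku_k(\theta)\,e_N(p_k(\theta)),\qquad e_N(t)=Nt\,E\,A\Big(\frac{\mathrm{Bin}(N,t)}{Nt}-1\Big).$$

## 4 Asymptotic properties

Let $\mathcal N$ be a standard normal variable, with distribution function $\Phi$ and density $\varphi$. Let $\bar\pi_n$ be the $D$-posterior density of $t=\Delta^{1/2}(\theta-\hat\theta_n)$, and let $\varphi_n$ be the centred normal density with variance $1/\ddot D(\hat p_n,\hat\theta_n)$. Put
$$\pi_1=(\log\pi)'(\theta_p),\qquad J_3=\partial_\theta^3D(p,\theta_p),\qquad Q(t)=\pi_1t-J_3t^3/6.$$
We begin with an expansion of Johnson's type, which holds for every control.

**Theorem 1.** Assume (A1) and (A3)–(A5). Almost surely on $\{\Delta_n\to\infty\}$:

(i) For every $\epsilon>0$,
$$\int(1+|t|)\,\big|\bar\pi_n(t)-\varphi_n(t)\{1+\Delta^{-1/2}Q(t)\}\big|\,dt=O(\Delta^{\epsilon-1}).$$
Hence $\Delta^{1/2}\int|\bar\pi_n-\varphi_n|\to E|Q(J^{-1/2}\mathcal N)|$.

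(ii) $\Delta(\theta_n^*-\hat\theta_n)\to\pi_1/J-J_3/(2J^2)$ and $\Delta(\theta_n^+-\hat\theta_n)\to\pi_1/J$.

The branching structure enters through the sampling distributions. For an estimator $\tilde\theta_n$ define
$$F_n(x)=P\big[J\sigma^{-1}\Delta^{1/2}(\tilde\theta_n-\theta_p)\le x\mid\mathcal S\big],\qquad d_n=\sup_x|F_n(x)-\Phi(x)|,$$
and put
$$b_n=\frac1\sigma\,E\Big[\frac{\kappa n-\mu_\Delta}{\Delta^{1/2}}\,\Big|\,\mathcal S\Big].$$
The next theorem is our main result.

**Theorem 2.** Assume (A1)–(A5), and let $\tilde\theta_n$ be $\theta_n^*$, $\theta_n^+$ or $\hat\theta_n$.

(i) If $\gamma<\rho^{-1/2}$, then
$$\sup_x|F_n(x)-\Phi(x)-b_n\varphi(x)|=O(\rho^{-n/2}).$$
In particular, $d_n=\varphi(0)|b_n|+O(\rho^{-n/2})$.

(ii) If $\gamma\ge\rho^{-1/2}$, then $d_n^{1/n}\to\gamma$.

(iii) The bound $\liminf d_n^{1/n}\ge\gamma$ holds for every sequence of estimators that are functions of $(\Delta,\hat p_n)$.

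The term $b_n$ also governs the coverage of credible bounds. To remove it, we translate the posterior by
$$\hat c_n=\frac1{\Delta I(\hat\theta_n)}\Big\{\frac{n\,\dot m(\hat\theta_n)}{2m(\hat\theta_n)}-\mu_\Delta(\hat\theta_n)\Big\}.$$
This depends on the data only through $n$, $\Delta$ and the robust estimator $\hat\theta_n$.

**Theorem 3.** Assume (A1)–(A5) and $\gamma<\rho^{-1/2}$. Fix $a\in(0,1)$.

(i) With $z=J^{1/2}\sigma^{-1}\Phi^{-1}(a)$,
$$P[\theta_p\le\theta_n(a)\mid\mathcal S]=\Phi(z)-b_n\varphi(z)+O(\rho^{-n/2}).$$

(ii) If $p=p(\theta_0)$, then $d_n=O(\rho^{-n/2})$ for each of $\theta_n^*+\hat c_n$, $\theta_n^++\hat c_n$ and $\hat\theta_n+\hat c_n$. Moreover
$$P[\theta_0\le\theta_n(a)+\hat c_n\mid\mathcal S]=a+O(\rho^{-n/2}).$$

**Remark 2.** The limiting variance in Theorem 2 is $\sigma^2/J^2$. The variance $1/J$ postulated in (H6)(c) of [8] is therefore correct in this setting only when $\sigma^2=J$, as it is under the model.

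Hypothesis (H4) of [8] asks that $E\phi_0(k)/k\to\tau$, that $\operatorname{Var}\phi_0(k)=O(k)$, that $\rho>1$ and $P[\mathcal S]>0$, and that $\rho^{-n}Z_n$ converge a.s. to a finite limit that is positive exactly on $\mathcal S$. It cannot replace (A2).

**Proposition 4.** Let $p_4(\theta)=\theta=1-p_0(\theta)$ and $p=p(1/2)$. For every sequence $\epsilon_n\to0$ there is a deterministic control satisfying (H4) of [8] for which $\hat\theta_n$ has $d_n\ge\epsilon_n$ infinitely often.

## 5 Examples

Suppose $\phi_0(k)$ is a sum of $k$ i.i.d. variables with all moments, and $\rho>1$. This covers identity, binomial and Poisson controls. Then (A2) holds, and $\{Z_n\}$ is a Galton–Watson process. Let $f$ be its generating function and $q$ the extinction probability from one ancestor.

If $q>0$, then $i\mapsto iq^{i-1}$ is an eigenfunction of the transition matrix with eigenvalue $f'(q)$, so $\gamma\le f'(q)$. For geometric offspring with identity or binomial control, $f$ is linear fractional and $f'(q)=1/\rho$. Thus Theorem 2(i) always applies in that case.

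If $q=0$, then $\gamma=f'(0)^{Z_0}$. The identity control with $Z_0=1$ and $p_1=p_9=1/2$ has $\gamma=1/2>5^{-1/2}$, so it falls under Theorem 2(ii).

**Corollary 5.** In the setting of Theorem 2(i), $W=\lim\rho^{-n}\Delta$ exists in $(0,\infty)$ a.s. on $\mathcal S$, and $\Lambda=\varphi(0)E[W^{-1/2}\mid\mathcal S]$ is finite.

(i) If $p$ has finite support and $\kappa\ne0$, then $d_n\sim\Lambda|\kappa|\sigma^{-1}\,n\rho^{-n/2}$.

(ii) If $p=p(\theta_0)$ with $p_k(\theta)=\theta(1-\theta)^k$, and $D$ is the Hellinger distance, then
$$d_n\sim\frac{\Lambda\theta_0}{8\sqrt{1-\theta_0}}\Big(\frac{n\log\rho}{\log(1-\theta_0)}\Big)^2\rho^{-n/2}.$$

(iii) If $p=p(\theta_0)$ in the Poisson family with mean $\theta$, and $D$ is the Hellinger distance, then
$$d_n\sim\frac{\Lambda}{8\sqrt{\theta_0}}\Big(\frac{n\log\rho}{\log n}\Big)^2\rho^{-n/2}.$$

(iv) In the models of (ii) and (iii), the negative exponential disparity gives $d_n=O(n\rho^{-n/2})$.

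Thus the two disparities used in [8] agree to first order but converge at different rates.

## 6 Concluding remark

The error in the efficiency theorems of [8] typically exceeds the inverse square root of the sample size. When $\gamma<\rho^{-1/2}$, the excess is a bias, and under the model it can be removed. When $\gamma>\rho^{-1/2}$, it comes from populations that stay small for a long time, and no function of $(\Delta,\hat p_n)$ avoids it. Proposition 9 below also gives the exact order $n\rho^{-n/2}$ for Harris's estimator $(Z_1+\dots+Z_n)/\Delta$ when $\gamma<\rho^{-1/2}$: take $\psi(k)$ proportional to $k-m$.

We have not treated heavy tails, or misspecified Hellinger fits that violate (A4)(c). We do not claim that the rate in Theorem 3(ii) is the best that any correction can attain.

## 7 Supplementary material

We realize the process from one i.i.d. sequence $X_1,X_2,\dots$, independent of the controls, by putting $X_{lj}=X_{\Delta_{l-1}+j}$. Then $\hat p_n=q_\Delta$, where $q_N$ is the empirical law of $X_1,\dots,X_N$. Let $\mathcal F_l$ be generated by $M_0,\dots,M_l$ and the first $\Delta_{l-1}$ family sizes. Given $\mathcal F_l$, the remaining $X_i$ are i.i.d. with law $p$.

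The positive constants $c$ and $C$ may change from line to line. So may $w_k$, which denotes a fixed power of $1+k$. For random variables, $\|\cdot\|_r$ is the $L^r$ norm.

### 7.1 Samples of fixed size and proof of Theorem 1

Here $N$ is deterministic. An event is *overwhelming* if its complement has probability $O(N^{-r})$ for every $r$. We write $\xi_N=O_\prec(a_N)$ if the event $|\xi_N|\le N^\epsilon a_N$ is overwhelming for every $\epsilon>0$. Put $D_N=D(q_N,\cdot)$, $Y_k=Nq_{N,k}$ and
$$T_N[f]=N^{-1/2}\sum_{i\le N}\{f(X_i)-Ef(X)\},\qquad \chi_k=\sqrt{Y_k}-\sqrt{Np_k}.$$

If $f$ has polynomial growth, Rosenthal's inequality shows that $T_N[f]$ has bounded moments. For $r\ge2$,
$$E\chi_k^2\le1,\qquad \|\chi_k\|_r\le C_r\min(1,Np_k)^{1/r}.$$
These follow from $|\chi_k|\le|Y_k-Np_k|/\sqrt{Np_k}$ and, when $Np_k<1$, from $\chi_k^2\le Y_k+Np_k$. By (A1), $\sum_kw_kp_k^\epsilon<\infty$ for every $\epsilon>0$. Hence, for all $r$ and $\epsilon$,
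$$\sum_kw_k\min(1,Np_k)=O(N^\epsilon),\qquad\Big\|\sum_kw_k\chi_k^2\Big\|_r=O(N^\epsilon).\tag{1}$$
In particular, $\sum_k|q_{N,k}-p_k|=O_\prec(N^{-1/2})$ by the Cauchy–Schwarz inequality.

**Lemma 6.** $D(p,\cdot)$ and $D_N$ are $C^4$ on $\Theta_0$. With overwhelming probability, the first four derivatives of $D_N$ are bounded there by a constant. For $j=1,2,3$,
$$N\{D_N^{(j)}(\theta_p)-D^{(j)}(p,\theta_p)\}=\sqrt N\,T_N[a_j]+\sum_kNh_{jk}\big(\sqrt{Y_k/N}\big),\tag{2}$$
where $|a_j(k)|\le Cw_k$, $h_{jk}(\sqrt{p_k})=h_{jk}'(\sqrt{p_k})=0$ and $|h_{jk}''|\le Cw_k$. The functions $a_j$ and $h_{jk}$ do not depend on $N$.

*Proof.* Write $D(q,\theta)=\sum_kf_k(\sqrt{q_k},\theta)$ with $f_k(y,\theta)=p_k(\theta)B_0(y/\sqrt{p_k(\theta)})$. For $y>0$, and by continuity for $y=0$,
$$\partial_\theta\big\{p_k(\theta)B_j(y/\sqrt{p_k(\theta)})\big\}=-u_k(\theta)p_k(\theta)B_{j+1}(y/\sqrt{p_k(\theta)}).$$
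Also $B_{j+1}'(0)=-B_j'(0)/2$ for $1\le j\le3$. Thus (A3) and (A4)(a) give, for $1\le j\le4$,
$$|\partial_\theta^jf_k|\le Cw_k(y^2+p_k(\theta)),\qquad|\partial_y\partial_\theta^jf_k|\le Cw_k\big(y+|B_1'(0)|\sqrt{p_k(\theta)}\big),\qquad|\partial_y^2\partial_\theta^jf_k|\le Cw_k.$$
The first bound permits termwise differentiation. It also gives $|D_N^{(j)}|\le C(1+\sum_kw_kq_{N,k})$, which is bounded with overwhelming probability.

For $k\in\mathcal K$ with $p_k>0$, let $h=\partial_\theta^jf_k(\cdot,\theta_p)$ and put
$$a_j(k)=\frac{h'(\sqrt{p_k})}{2\sqrt{p_k}},\qquad h_{jk}(y)=h(y)-h(\sqrt{p_k})-a_j(k)(y^2-p_k).$$
For other $k$, set both equal to zero. Then (2) is an identity, and the stated bounds follow from (A4)(c). ∎

Since $\psi=-a_1+Ea_1(X)$ and $\dot D(p,\theta_p)=0$, the case $j=1$ reads
$$-N\dot D_N(\theta_p)=\sqrt N\,T_N[\psi]+V_N,\qquad V_N=\sum_kg_k,\qquad g_k=-Nh_{1k}\big(\sqrt{Y_k/N}\big).$$
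Here $|g_k|\le Cw_k\chi_k^2$ and $EV_N=\mu_N$. By (1), $\|V_N\|_r=O(N^\epsilon)$ for all $r$ and $\epsilon$.

**Proof of Theorem 1.** We drop the subscript $n$ from statistics computed from $X_1,\dots,X_N$. By Lemma 6 and (1), with overwhelming probability $\ddot D_N\ge J/2$ on a fixed interval around $\theta_p$. With (A4)(b) and (d), this shows that $\hat\theta$ is unique, that $|\hat\theta-\theta_p|\le2|\dot D_N(\theta_p)|/J=O_\prec(N^{-1/2})$, and that
$$D_N(\theta)-D_N(\hat\theta)\ge c\min\{(\theta-\hat\theta)^2,1\},\qquad\theta\in\Theta.\tag{3}$$

Let $J_N=\ddot D_N(\hat\theta)$, and let $k_N(t)$ be the ratio of the posterior densities at $\hat\theta+t/\sqrt N$ and at $\hat\theta$. Taylor's formula and (2) give, uniformly for $|t|\le\log N$,
$$k_N(t)=e^{-J_Nt^2/2}\{1+N^{-1/2}Q(t)+O_\prec(N^{-1})\}.$$
By (3) and (A5), the integral of $(1+|t|)k_N(t)$ over $|t|>\log N$ is at most $CNe^{-c\log^2N}$. Since $Q$ is odd, it does not contribute to the normalizing constant. So the integral in (i) is $O_\prec(N^{-1})$. Integrating against $t$ gives
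$$N(\theta^*-\hat\theta)=\pi_1/J-J_3/(2J^2)+O_\prec(N^{-1/2}).$$

If $\pi$ is bounded, (3) confines the maximum of $k_N$ to $|t|<\log N$, where $\log k_N$ is strictly concave. The equation $N\dot D_N(\theta^+)=(\log\pi)'(\theta^+)$ then gives $N(\theta^+-\hat\theta)=\pi_1/J+O_\prec(N^{-1/2})$.

By the Borel–Cantelli lemma, these estimates hold a.s. for all large $N$, with an extra factor $N^\epsilon$. We may therefore take $N=\Delta$. ∎

**Lemma 7.** Let $\tilde\theta$ be $\hat\theta$, $\theta^*$, $\theta^+$ or $\theta(a)-\Phi^{-1}(a)(NJ)^{-1/2}$. With overwhelming probability,
$$\big|J\sqrt N(\tilde\theta-\theta_p)-T_N[\psi]-N^{-1/2}V_N\big|\le CN^{-1/2}\big(1+T_N[\psi]^2+T_N[a_2]^2\big).$$

*Proof.* Write $T=T_N[\psi]$ and $T'=T_N[a_2]$. Expanding $\dot D_N(\hat\theta)=0$ around $\theta_p$ and using (2),
$$J\sqrt N(\hat\theta-\theta_p)=T+N^{-1/2}\Big\{V_N-\frac{TT'}J-\frac{J_3T^2}{2J^2}\Big\}+O_\prec(N^{-1}).$$
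This proves the claim for $\hat\theta$. The preceding proof extends it to $\theta^*$ and $\theta^+$. That proof also gives
$$\big|\sqrt N(\theta(a)-\hat\theta)-J_N^{-1/2}\Phi^{-1}(a)\big|\le CN^{-1/2}.$$
Finally, $|J_N-J|\le CN^{-1/2}(1+|T|+|T'|)$ with overwhelming probability, by (2). ∎

### 7.2 Growth of the process

In Sections 7.2–7.4 we assume $\alpha>0$. Let $\mathcal A_l=\{Z_l\in\mathcal I,\ M_l\ge1\}$. This event belongs to $\mathcal F_l$ and contains $\mathcal S$ up to a null set. For a centred function $f$ of polynomial growth, define on $\mathcal A_l$
$$U_l=\sum_{j\le M_l}f(X_{lj}),\qquad\varepsilon_l=\frac{M_{l+1}}{\rho M_l}-1,\qquad\Gamma_l=M_l^{-1/2}\sum_{i\le l}\big(M_i^{1/2}+|U_i|\big).$$
We have
$$\rho M_l\varepsilon_l=\{\phi_{l+1}(Z_{l+1})-\tau Z_{l+1}\}+\tau(Z_{l+1}-mM_l).$$
Hence (A1), (A2) and the inequalities of Rosenthal and Cauchy–Schwarz give
$$E[|\varepsilon_l|^r\mid\mathcal F_l]\le C_rM_l^{-r/2},\quad|E[\varepsilon_l\mid\mathcal F_l]|\le CM_l^{-1/2-\eta},\quad E[U_l\varepsilon_l\mid\mathcal F_l]=\frac{E[Xf(X)]}m+O(M_l^{-\eta}).\tag{4}$$
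Define the event of regular growth after time $l$ by
$$\mathcal R_l=\mathcal S\cap\{M_l\ge16\}\cap\Big\{\sup_{j\ge0}\Big|\frac{M_{l+j}}{\rho^jM_l}-1\Big|\le M_l^{-1/4}\Big\}.$$

**Lemma 8.** For every $r\ge2$ and $0<\beta<\alpha$:

(i) $\|M_l\|_r\le C\rho^l$, and $P[\mathcal R_l^c\mid\mathcal F_l]\le CM_l^{-r}$ on $\{M_l\ge1\}$.

(ii) $E[M_l^{-\beta};\mathcal A_l]\le C\rho^{-\beta l}$.

(iii) $\sup_l\|\Gamma_l1_{\mathcal A_l}\|_r<\infty$.

*Proof.* (i) The bounds (4) hold whenever $M_l\ge1$. They give $\|M_{l+1}\|_r\le\rho\|M_l\|_r+C\|M_l\|_r^{1/2}$, which implies the first claim.

For the second we may assume that $M_l$ is large. Call step $i$ good if $|\varepsilon_i|\le M_i^{-1/3}$ and $Z_{i+1}\ge mM_i/2$. A good step multiplies $M_i$ by at least $\rho^{1/2}$. So the first bad step occurs at time $l+j$ with conditional probability at most $C(\rho^{j/2}M_l)^{-r}$, which is summable in $j$. If all steps are good, then $Z_i\to\infty$ and $\sum_{i\ge l}|\varepsilon_i|\le CM_l^{-1/3}$, so $\mathcal R_l$ occurs.

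(ii) Given $Z_0=k$, every $L^r$ norm of $Z_1-\rho k$ is $O(\sqrt k)$. Hence, for each $s>0$,
$$E[Z_1^{-s};Z_1\ge1\mid Z_0=k]=(\rho k)^{-s}\{1+O(k^{-1/2})\}.$$
Put $v_s(k)=k^{-s}+k^{-s-1/4}$ and $v_s(0)=0$, and fix $\beta'\in(\beta,\alpha)$. There is $K\ge Z_0$ such that $E[v_s(Z_1)\mid Z_0=k]\le\rho^{-s}v_s(k)$ for $k>K$ and $s\in\{\beta,\beta'\}$. For these $s$ and for $i\le K$, iteration gives
$$E[v_s(Z_t);\ Z_1,\dots,Z_{t-1}>K\mid Z_0=i]\le C\rho^{-st}.\tag{5}$$

Let $\mathcal I_K=\mathcal I\cap[1,K]$, and consider a path of positive probability that ends in $\mathcal I_K$ at time $j$. All its states lie in $\mathcal I$. Cut it at the last visit to its initial state, then at the next visit to $[1,K]$, then at the last visit to that new state, and so on. This produces at most $K$ loops and at most $K$ excursions. The loops of length $t$ at a given state have total probability at most $\gamma^t\le\rho^{-\beta't}$. The excursions of length $t$ have probability at most $C\rho^{-\beta't}$, by (5). Summing over cutting times and states,
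$$P[Z_j\in\mathcal I_K]\le C(j+1)^{2K}\rho^{-\beta'j}.$$
Now decompose at the last visit to $[1,K]$ and use (5) with $s=\beta$:
$$E[Z_l^{-\beta};Z_l\in\mathcal I]\le C\sum_{j\le l}P[Z_j\in\mathcal I_K]\,\rho^{-\beta(l-j)}\le C\rho^{-\beta l}.$$
Finally, $E[\phi_0(k)^{-\beta};\phi_0(k)\ge1]\le Ck^{-\beta}$ by (A2).

(iii) Take $\beta<\min(\alpha,1)$ and $\delta=\beta/(2r)$. By (i), $\mathcal R_i$ occurs for every $i\le l$ with $M_i\ge\rho^{\delta l}$, except on an event of probability $O(\rho^{-sl})$ for all $s$. Off that event, $M_i/M_l\le2\rho^{i-l}+\rho^{\delta l}/M_l$. On it, use $M_i/M_l\le M_i$ and the Cauchy–Schwarz inequality. With (ii), we obtain
$$\|1_{\mathcal A_l}M_i/M_l\|_r\le2\rho^{i-l}+C\rho^{-\delta l}.$$
The variables $U_i/\sqrt{M_i}$ have bounded moments. Hence $\|\Gamma_l1_{\mathcal A_l}\|_r\le C\sum_{i\le l}(\rho^{i-l}+\rho^{-\delta l})^{1/2}\le C$. ∎

From now on, $\mathbf C$ denotes a non-negative random variable whose moments of every order are bounded uniformly in $l$, $n$ and $x$. On $\mathcal A_l$ we have
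$$\Gamma_l\le\mathbf C,\qquad|\varepsilon_l|\le\mathbf CM_l^{-1/2},\qquad1_{\mathcal S^c}\le1_{\mathcal R_l^c}\le\mathbf CM_l^{-1}.$$
By Hölder's inequality and Lemma 8(ii),
$$E[\mathbf CM_l^{-\beta};\mathcal A_l]\le C\rho^{-\beta l},\qquad0<\beta<\alpha.\tag{6}$$
Put $\beta_0=1/2$ if $\alpha>1/2$. Otherwise let $\beta_0$ be any number in $(0,\alpha)$.

### 7.3 Linear statistics

**Proposition 9.** Assume (A1) and (A2). Let $\psi$ be any function of polynomial growth with $E\psi(X)=0$ and $E\psi(X)^2=1$, and put $\kappa=E[X\psi(X)]/(2m)$. If $\alpha>1/2$, then, uniformly in $x$,
$$P[T_\Delta[\psi]\le x,\ \mathcal S]=\Phi(x)P[\mathcal S]+\kappa n\,\varphi(x)E[\Delta^{-1/2};\mathcal S]+O(\rho^{-n/2}).$$
If $0<\alpha\le1/2$, the left side is $\Phi(x)P[\mathcal S]+O(\rho^{-\beta_0n})$.

*Proof.* We use Lindeberg's replacement method, as in [1], updating a forecast of $\Delta$ at each generation. Take $f=\psi$ in Section 7.2. For $l\le n-1$, define on $\mathcal A_l$
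$$s_l=\sum_{i<l}U_i,\qquad R_l=M_l\sum_{j<n-l}\rho^j,\qquad H_l=\Phi\Big(\frac{x\sqrt{\Delta_{l-1}+R_l}-s_l}{\sqrt{R_l}}\Big).$$
Then $H_0=\Phi(x)$. The Berry–Esseen theorem, applied given $\mathcal F_{n-1}$, and (6) yield
$$P[T_\Delta[\psi]\le x,\ \mathcal S]=E[H_{n-1};\mathcal S]+O(\rho^{-\beta_0n}).$$

*Step 1: derivative bounds.* Fix $l\le n-2$. Put $r_l=R_l-M_l$, which is of exact order $\rho^{n-l}M_l$. Then $R_{l+1}=r_l(1+\varepsilon_l)$. Define
$$F(s,r)=\Phi(z),\qquad z=x\sqrt{1+v}-y,\qquad v=\Delta_l/r,\qquad y=s/\sqrt r.$$
On $\mathcal S$ we have $H_{l+1}=F(s_{l+1},R_{l+1})$. Also $H_l$ is the average of $F(s_l+\sqrt{M_l}\,\mathcal N,r_l)$ over an independent $\mathcal N$.

Write $\partial=r\,\partial_r$ and $\ell=|y|+\sqrt v$. Substituting $x=(z+y)/\sqrt{1+v}$ gives
$$\partial z=\frac{y-zv}{2(1+v)}.$$
Powers of $z$ are absorbed by $\varphi(z)$. Hence, uniformly in $x$,
$$|F-\Phi(x)|+|\varphi(z)-\varphi(x)|+|\partial F|\le C\ell,\qquad|\partial^2F|\le C(\ell+\ell^2),\tag{7}$$
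$$\sqrt r\,\partial_s\partial F=\tfrac12\varphi(z)-\varphi'(z)\,\partial z=\tfrac12\varphi(x)+O(\ell).\tag{8}$$
Put $\lambda_l=\rho^{-(n-l)/2}\Gamma_l$. For $s$ between $s_l$ and $s_{l+1}$, and $r\ge r_l/2$, we have $\ell\le C\lambda_l$. In the same way, $|H_l-\Phi(x)|\le C\lambda_l$.

*Step 2: one generation.* On $\mathcal A_l$ define
$$I_l=F(s_{l+1},r_l)-H_l+\varepsilon_l\,\partial F(s_l,r_l)+\frac{\varphi(x)}{2\sqrt{r_l}}\,\varepsilon_lU_l,$$
$$\xi_l=\rho^{-(n-l)/2}M_l^{-1/2-\eta}+\rho^{-(n-l)}M_l^{-1/2}.$$
Then $|I_l|\le C\lambda_l(1+|\varepsilon_l|)$, so $|I_l|1_{\mathcal S^c}\le\mathbf C\xi_l$.

On $\mathcal S\cap\{|\varepsilon_l|\le1/2\}$, Taylor's formula with (7) and (8) gives
$$|H_{l+1}-H_l-I_l|\le C\{\varepsilon_l^2(\lambda_l+\lambda_l^2)+|\varepsilon_l|\lambda_l^2\}\le\mathbf C\xi_l.$$
On $\mathcal S\cap\{|\varepsilon_l|>1/2\}$ we still have $R_{l+1}\ge r_l/(\rho M_l)$. By (7), the same difference is then at most $C\lambda_l(\sqrt{M_l}+|\varepsilon_l|)|\varepsilon_l|^3\le\mathbf C\xi_l$.

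Replace the $M_l$ summands of $U_l$ one at a time by normal variables. Since $|\partial_s^3F|\le Cr^{-3/2}$,
$$|E[F(s_{l+1},r_l)-H_l\mid\mathcal F_l]|\le CM_lr_l^{-3/2}\le C\xi_l.$$
Together with (4), this gives $|E[I_l\mid\mathcal F_l]-\kappa\varphi(x)r_l^{-1/2}|\le\mathbf C\xi_l$. Therefore
$$E[H_{l+1}-H_l;\mathcal S]=\kappa\varphi(x)E[r_l^{-1/2};\mathcal A_l]+O\big(E[\mathbf C\xi_l;\mathcal A_l]\big).\tag{9}$$

*Step 3: summation.* If $\alpha\le1/2$, then (6) bounds the right side of (9) by $C\rho^{-(n-l)/2-\beta_0l}$. The sum over $l$ is $O(\rho^{-\beta_0n})$.

If $\alpha>1/2$, choose $\beta$ with $1/2<\beta<\min(\alpha,1/2+\eta)$. By (6),
$$\sum_lE[\mathbf C\xi_l;\mathcal A_l]\le C\sum_{l<n}\big(\rho^{-(n-l)/2-\beta l}+\rho^{-(n-l)-l/2}\big)=O(\rho^{-n/2}).$$
On $\mathcal R_l$ we have $|\Delta-\Delta_l-r_l|\le r_lM_l^{-1/4}$, and so
$$|\Delta^{-1/2}-r_l^{-1/2}|\le Cr_l^{-1/2}(M_l^{-1/4}+\lambda_l^2)\le\mathbf C\xi_l.$$
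On $\mathcal A_l\setminus\mathcal R_l$ we have $r_l^{-1/2}\le\mathbf C\xi_l$. By Hölder's inequality and Lemma 8,
$$E[\Delta^{-1/2};\mathcal S\setminus\mathcal R_l]\le\|\Delta^{-1/2}1_{\mathcal S}\|_{2\beta}\,P[\mathcal S\setminus\mathcal R_l]^{1-1/(2\beta)}\le C\rho^{-n/2-cl}.$$
Hence $\sum_{l\le n-2}E[r_l^{-1/2};\mathcal A_l]=nE[\Delta^{-1/2};\mathcal S]+O(\rho^{-n/2})$. Summing (9) completes the proof. ∎

### 7.4 The nonlinear term

When the support is infinite, the fluctuations of $V_\Delta$ need not stay bounded. We show that only its mean matters. Dividing $\psi$, $V_N$, $\mu_N$ and $\kappa$ by $\sigma$, we assume in this subsection that $\sigma=1$.

**Proposition 10.** Let $\iota\in\{0,1\}$. Suppose that on $\mathcal S$, outside an event of probability $O(\rho^{-\beta_0n})$,
$$\Big|\Xi_n-T_\Delta[\psi]-\frac{V_\Delta+\iota(\kappa n-\mu_\Delta)}{\sqrt\Delta}\Big|\le C\,\frac{1+T_\Delta[\psi]^2+T_\Delta[a_2]^2}{\sqrt\Delta}.\tag{10}$$
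If $\alpha>1/2$, then, uniformly in $x$,
$$P[\Xi_n\le x\mid\mathcal S]=\Phi(x)+(1-\iota)b_n\varphi(x)+O(\rho^{-n/2}).$$
If $0<\alpha\le1/2$, this probability is $\Phi(x)+O(\rho^{(\epsilon-\beta_0)n})$ for every $\epsilon>0$.

*Proof.* All estimates below are uniform in $x$.

*Step 1: a binomial component.* Choose $k_1,k_2$ in the support of $p$ with $\psi(k_1)>\psi(k_2)$. Let $\mathcal H$ be generated by $\mathcal F_{n-1}$ and the family sizes of generation $n-1$, with the values $k_1$ and $k_2$ merged. Let $L$ be the number of merged values. Given $\mathcal H$, the number of these equal to $k_1$ is binomial; let $\zeta$ be its standardized version. Then
$$T_\Delta[\psi]=T^\flat+\omega_n\zeta,\qquad T^\flat=E[T_\Delta[\psi]\mid\mathcal H],\qquad\omega_n^2=\frac L\Delta\cdot\frac{(\psi(k_1)-\psi(k_2))^2p_{k_1}p_{k_2}}{(p_{k_1}+p_{k_2})^2}.$$
Let $\psi^\flat$ equal $\psi$ off $\{k_1,k_2\}$, and equal the conditional mean of $\psi$ on that set. Thus $T^\flat$ is obtained by using $\psi^\flat$ in the last generation. Put
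$$\omega^2=(1-1/\rho)\{1-E\psi^\flat(X)^2\}\in(0,1).$$

Let $V_N^\flat=\sum_{k\ne k_1,k_2}g_k$ and $\mu_N^\flat=EV_N^\flat=\mu_N+O(1)$. The variable
$$\tilde V=V_\Delta^\flat+\iota(\kappa n-\mu_\Delta^\flat)$$
is $\mathcal H$-measurable. Applying (1) with a large exponent to each $N\le\rho^{2n}$ gives
$$\|\tilde V1_{\{1\le\Delta\le\rho^{2n}\}}\|_r=O(\rho^{\epsilon n})\quad\text{for all }r\text{ and all }\epsilon>0.\tag{11}$$

Choose $\delta>0$ and $\beta<\alpha$ with $\beta(1-2\delta)\ge\beta_0$, and fix $0<\epsilon<\delta/5$. Define the event $\mathcal E\in\mathcal H$ by
$$\mathcal E=\mathcal A_{n-1}\cap\big\{\rho^{\delta n}\le\Delta\le\rho^{2n},\ \ |\omega_n-\omega|\le\rho^{-\delta n/5},\ \ |\tilde V|\le\rho^{\epsilon n}\big\}.$$
We claim that
$$P[\mathcal E\,\triangle\,\mathcal S]=O(\rho^{-\beta_0n}).\tag{12}$$
The set $\mathcal E\setminus\mathcal S$ lies in $\mathcal A_{n-1}\setminus\mathcal S$, which is covered by (6). Now let $l=\lfloor(1-\delta)n\rfloor$. By Lemma 8 and Markov's inequality, outside a subset of $\mathcal S$ of probability $O(\rho^{-\beta_0n})$, the event $\mathcal R_l$ occurs and
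$$M_l\ge\rho^{\delta n},\qquad\Delta_l/M_l\le\Gamma_l^2\le\rho^{\delta n/2},\qquad\Delta\le\rho^{2n}.$$
These imply $M_{n-1}/\Delta=1-1/\rho+O(\rho^{-\delta n/4})$. Hoeffding's inequality gives $L/M_{n-1}=p_{k_1}+p_{k_2}+O(\rho^{-\delta n/4})$ outside a negligible event. With (11), this proves (12).

*Step 2: smoothing.* For $\mathcal H$-measurable $t$,
$$\sup_z|P[\zeta+t\zeta^2\le z\mid\mathcal H]-\Phi(z)|\le C(L^{-1/2}+|t|).\tag{13}$$
Indeed, the event restricts $\zeta$ to an interval or to the complement of one. So the Berry–Esseen theorem lets us replace $\zeta$ by $\mathcal N$. Then $|\Phi(\mathcal N+t\mathcal N^2)-\Phi(\mathcal N)|\le C|t|$ on $\{|t\mathcal N|\le1/2\}$, the complement of this event has probability at most $C|t|$, and $\Phi(\mathcal N)$ is uniform.

Let $\Omega=1+\sum_fE[T_\Delta[f]\mid\mathcal H]^2$, where $f$ ranges over $\psi$, $a_2$, $1_{\{k_1\}}$ and $1_{\{k_2\}}$. By Lemma 8(iii) and Jensen's inequality, $\Omega\le\mathbf C$ on $\mathcal A_{n-1}$. Each of these $T_\Delta[f]$ differs from its conditional mean by at most $C|\zeta|$. Also $|g_{k_i}|\le CT_\Delta[1_{\{k_i\}}]^2$. Hence (10) implies
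$$|\Xi_n-T^\flat-\omega_n\zeta-\Delta^{-1/2}\tilde V|\le C\Delta^{-1/2}(\Omega+\zeta^2).$$
On $\mathcal E$ we have $L\ge c\Delta$ for large $n$. Apply (13) to the resulting upper and lower bounds for $\Xi_n$, and use (6) and (12):
$$P[\Xi_n\le x,\ \mathcal S]=E\Big[\Phi\Big(\frac{x-T^\flat-\Delta^{-1/2}\tilde V}{\omega_n}\Big);\mathcal E\Big]+O(\rho^{-\beta_0n}).$$
The same formula holds for $T_\Delta[\psi]$, with $\tilde V$ replaced by zero. The two expectations differ by $O(\rho^{(\epsilon-\beta_0)n})$. With Proposition 9, this settles the case $\alpha\le1/2$.

Now let $\alpha>1/2$, and put $h(t)=\omega^{-1}\varphi((x-t)/\omega)$. On $\mathcal E$, the two integrands differ by
$$-\Delta^{-1/2}h(T^\flat)\tilde V+O\big(\Delta^{-1}\tilde V^2+\Delta^{-1/2}|\tilde V|\,|\omega_n-\omega|\big),$$
and this remainder is $O(\Delta^{-1/2})$. By Proposition 9, it remains to prove
$$E[\Delta^{-1/2}h(T^\flat)\tilde V;\mathcal E]=\varphi(x)\,E\big[\Delta^{-1/2}\{\mu_\Delta^\flat+\iota(\kappa n-\mu_\Delta^\flat)\};\mathcal S\big]+O(\rho^{-n/2}).\tag{14}$$

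*Step 3: passing to a sample whose size is known in advance.* Write $Y\approx Y'$ if, for some $c>0$, $|Y-Y'|\le\rho^{-cn}$ outside an event of probability $O(\rho^{-cn})$. Call a variable *mild in $L^s$* if its $L^s$ norm is $O(\rho^{\epsilon'n})$ for every $\epsilon'>0$. By Markov's inequality, the relation $\approx$ survives multiplication by a variable that is mild in $L^1$. By Hölder's inequality, if $Y\approx Y'$ and both are mild in $L^s$ for some $s>1$, then $E|Y-Y'|\to0$.

Now put $l=\lfloor n/2\rfloor$, $\nu=\lceil\rho^{3n/4}\rceil$ and $\vartheta=\rho^{-n/20}$. Let $\mathcal G$ be generated by all the controls and by $X_1,\dots,X_\nu$. The event
$$\mathcal D=\mathcal A_l\cap\{\Delta_{l-1}\le\nu,\ \rho^{0.4n}\le M_l\le\rho^{0.6n}\}$$
belongs to $\mathcal G$. On it, $\hat N=\lfloor(1-\vartheta)R_l\rfloor$ is $\mathcal G$-measurable and $c\rho^{0.9n}\le\hat N\le C\rho^{1.1n}$. By Lemma 8 and (12),
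$$1_{\mathcal D}\approx1_{\mathcal D\cap\mathcal R_l}\approx1_{\mathcal S}\approx1_{\mathcal E}.$$
On $\mathcal D\cap\mathcal R_l$, both $\Delta$ and $\rho\Delta_{n-2}$ equal $R_l\{1+O(\rho^{-n/10})\}$. So, for large $n$,
$$\nu+\hat N\le\Delta\le(1+2\vartheta)\hat N,\qquad|\Delta_{n-2}-\hat N/\rho|\le C\vartheta\hat N.\tag{15}$$

Given $\mathcal G$, the block $X_{\nu+1},\dots,X_{\nu+\hat N}$ is an i.i.d. sample of fixed size. Let $V^\circ$ be the statistic $V^\flat_{\hat N}$ computed from this block, and let
$$T^\circ=\hat N^{-1/2}\Big\{\sum_{i\le\hat N/\rho}\psi(X_{\nu+i})+\sum_{\hat N/\rho<i\le\hat N}\psi^\flat(X_{\nu+i})\Big\}.$$
We claim that, on $\mathcal D$,
$$T^\flat\approx T^\circ,\qquad V_\Delta^\flat\approx V^\circ,\qquad\mu_\Delta^\flat\approx\mu_{\hat N}^\flat.\tag{16}$$

By Rosenthal's inequality and a union bound, outside a negligible event every sum of $\psi(X_i)$ or of $\psi^\flat(X_i)$ over $j$ consecutive indices below $\rho^{2n}$ is at most $\vartheta^{-1/4}\sqrt j$ in modulus. By (15), $\sqrt\Delta\,T^\flat-\hat N^{1/2}T^\circ$ consists of at most four such sums, each with $j\le C\vartheta\hat N$. Hence $|T^\flat-T^\circ|\le C\vartheta^{1/4}$.

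For the second relation, fix $k$ with $p_k>0$ and let $\nu+\hat N\le N'\le(1+2\vartheta)\hat N$. Let $Y$, $\chi$, $g$ and $\lambda=\hat Np_k$ refer to the block. Let $Y'$, $\chi'$, $g'$ and $\lambda'=N'p_k$ refer to $X_1,\dots,X_{N'}$. Put $y=Y'-Y$ and $\bar y=\lambda'-\lambda$. Clearly $|\chi'-\chi|\le\sqrt y+\sqrt{\bar y}$. The identity
$$(\chi'-\chi)(\sqrt{Y'}+\sqrt{\lambda'})=y-\bar y-\chi\,\big(\sqrt{Y'}-\sqrt Y+\sqrt{\lambda'}-\sqrt\lambda\big)$$
also gives
$$|\chi'-\chi|\le\lambda^{-1/2}\big\{|y-\bar y|+|\chi|(\sqrt y+\sqrt{\bar y})\big\}.$$

The count $y$ has two parts. One comes from $X_1,\dots,X_\nu$ and is $\mathrm{Bin}(\nu,p_k)$; here $\nu\le\vartheta\rho^{0.9n}$ for large $n$, while $\lambda\ge c\rho^{0.9n}p_k$. The other comes from at most $2\vartheta\hat N$ observations after the block, and Doob's inequality applies to it given $\mathcal G$. Given $\mathcal G$, both parts are independent of $\chi$, and $E[\chi^2\mid\mathcal G]\le\min(1,2\lambda)$. Writing $\bar p_k=\min(1,\rho^{2n}p_k)$, the two bounds on $|\chi'-\chi|$ therefore give
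$$\Big\|1_{\mathcal D}\max_{N'}|\chi'-\chi|\Big\|_2\le C\sqrt{\vartheta\bar p_k},\qquad\|1_{\mathcal D}\chi\|_2\le C\sqrt{\bar p_k}.$$
The properties of $h_{1k}$ in Lemma 6 imply
$$|g'-g|\le Cw_k(|\chi|+|\chi'|)(|\chi'-\chi|+\vartheta|\chi'|).$$
By the Cauchy–Schwarz inequality and (1),
$$E\Big[\max_{N'}|V_{N'}^\flat-V^\circ|;\mathcal D\Big]\le C\vartheta^{1/2}\sum_kw_k\bar p_k\le C\vartheta^{1/4}.$$
This proves the second relation in (16). The same computation, with deterministic $\hat N$ and with $\nu=0$, gives $|\mu_{N'}^\flat-\mu_{\hat N}^\flat|\le C\vartheta^{1/4}$ and proves the third.

By Lemma 8(ii), $\rho^{n/2}\Delta^{-1/2}1_{\mathcal A_{n-1}}$ and $\rho^{n/2}\hat N^{-1/2}1_{\mathcal D}$ are bounded in $L^s$ for some $s>1$. The other factors in (14), and their block versions, are mild in every $L^r$, by (1), (11) and Lemma 8(i). So, at a cost $o(\rho^{-n/2})$, we may replace $\Delta,T^\flat,V_\Delta^\flat$ by $\hat N,T^\circ,V^\circ$ on both sides of (14), and replace $\mathcal E$ and $\mathcal S$ by $\mathcal D$.

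*Step 4: a covariance bound.* We work given $\mathcal G$, on $\mathcal D$. The variable $T^\circ$ is a centred sum of independent terms, with variance $1-\omega^2+O(1/\hat N)$. The derivatives of $h$ are bounded, so Lindeberg's method gives
$$Eh(T^\circ)=Eh\big(\sqrt{1-\omega^2}\,\mathcal N\big)+O(\hat N^{-1/2})=\varphi(x)+O(\hat N^{-1/2}).$$
Since $EV^\circ=\mu_{\hat N}^\flat$, (14) follows once we show that $\operatorname{Cov}(h(T^\circ),V^\circ)$ is bounded by a constant.

Fix $k\ne k_1,k_2$. Replace each observation in the block that equals $k$ by an independent draw from the law of $X$ given $X\ne k$. Let $T^{(k)}$ be the resulting value of $T^\circ$, recentred to have mean zero. The modified sample is independent of the indicators $1_{\{X_{\nu+i}=k\}}$, so $T^{(k)}$ is independent of $g_k$. Since $1-p_k\ge p_{k_1}$, we have $E(T^\circ-T^{(k)})^2\le Cw_kp_k$. Therefore
$$|\operatorname{Cov}(h(T^\circ),g_k)|=|\operatorname{Cov}(h(T^\circ)-h(T^{(k)}),g_k)|\le Cw_k\sqrt{p_k}.$$
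These bounds are summable in $k$ by (A1). ∎

### 7.5 Proof of Theorems 2 and 3

**Proof of Theorem 2.** Suppose first that $\alpha>0$. For small $\delta$, Lemma 8(ii) gives $P[\mathcal S,\ \Delta<\rho^{\delta n}]=O(\rho^{-\beta_0n})$. Lemma 7 and a union bound over $N\ge\rho^{\delta n}$ show that $\Xi_n=J\sigma^{-1}\Delta^{1/2}(\tilde\theta_n-\theta_p)$ satisfies (10) with $\iota=0$. Proposition 10 now gives (i). For $\alpha\le1/2$, it gives $\limsup d_n^{1/n}\le\gamma$ on letting $\beta_0\uparrow\alpha$. This last bound is trivial if $\alpha=0$.

It remains to prove (iii), which also completes (ii). Fix $0<\gamma'<\gamma$. By monotone convergence there are $i\in\mathcal I$, $t$ and $K$ with the following property. Started from $i$, with probability at least $\gamma'^t$, the process is at $i$ at time $t$ and all intermediate $Z_l$ and $M_l$ are at most $K$. Let the process reach $i$ along a fixed path, repeat this loop until after time $n$, and then tend to infinity. We obtain
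$$P\Big[\mathcal S,\ \Delta\le Cn,\ \sum_{j\le\Delta}X_j\le Cn\Big]\ge c\gamma'^n.$$
On this event, $(\Delta,\hat p_n)$ is determined by $\Delta$ and a partition of an integer not exceeding $Cn$. It therefore takes at most $e^{C\sqrt n}$ values. So $F_n$ has a jump of size at least $c\gamma'^ne^{-C\sqrt n}$, and $d_n$ is at least half of that. ∎

**Lemma 11.** Let $p=p(\theta_0)$ and $\lambda=Nt$. Then $|e_N(t)|\le C\min(1,\lambda)$, and
$$e_N(t)=\tfrac12A''(0)(1-t)+O(\lambda^{-1/2})\quad\text{for }\lambda\ge1.\tag{17}$$
Moreover, $\mu_N(\theta)-\mu_N(\theta_0)\to0$ uniformly over $|\theta-\theta_0|\le N^{-2/5}$.

*Proof.* Let $Y\sim\mathrm{Bin}(N,t)$, $y=\sqrt{Y/\lambda}$ and $B(y)=B_1(y)-(y^2-1)$. Then $e_N(t)=E[\lambda B(y)]$, where $B(1)=B'(1)=0$ and $B''$ is bounded. This gives the first bound. Formula (17) follows from $A(\delta)=\delta+A''(0)\delta^2/2+O(|\delta|^3)$, which is valid on all of $[-1,\infty)$. For $t\le1/2$, differentiation and the moment bounds for $\chi_k$ give
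$$t\,e_N'(t)=E\Big[\lambda B(y)\frac{Y-\lambda}{1-t}+\lambda B(y)-\frac\lambda2\,yB'(y)\Big]=O(1+\sqrt\lambda).\tag{18}$$

Fix a small $\epsilon>0$. By (A3) and the first bound, the classes $k>N^\epsilon$ contribute $o(1)$ to $\mu_N(\theta)$, uniformly on $\Theta_0$. For $k\le N^\epsilon$, both $u_k$ and $\log p_k$ change by $O(N^{-1/3})$ between $\theta_0$ and $\theta$. So $e_N(p_k)$ changes by $O(N^{-1/6})$: use (17) if $Np_k\ge N^{1/3}$, and (18) otherwise. The total change from these classes is $O(N^{C\epsilon-1/6})=o(1)$. ∎

**Proof of Theorem 3.** By Lemma 7, the proof of Theorem 2(i) also applies to $\tilde\theta_n=\theta_n(a)-\Phi^{-1}(a)(\Delta J)^{-1/2}$. For this estimator, $\{\theta_p\le\theta_n(a)\}=\{\Xi_n\ge-z\}$. This proves (i).

For (ii), outside a subset of $\mathcal S$ of probability $O(\rho^{-n/2})$ we have $\Delta\ge\rho^{\delta n}$ and $|\hat\theta_n-\theta_0|\le\Delta^{-2/5}$. In particular, $n\le C\log\Delta$. By (A3), the functions $m$, $\dot m$ and $I$ are Lipschitz near $\theta_0$. Lemma 11 and the bound $\mu_N=O(N^\epsilon)$ give
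$$I(\theta_0)\,\Delta\,\hat c_n=\kappa n-\mu_\Delta+O(1).$$
So each of the four estimators of Lemma 7, shifted by $\hat c_n$, satisfies (10) with $\iota=1$. Proposition 10 completes the proof. ∎

### 7.6 Proof of Proposition 4 and Corollary 5

**Proof of Proposition 4.** Here $m=2$, and $\hat\theta_n$ is the observed proportion of fours. The standardized estimator is $T_\Delta[f]$ with $f(k)=(k-2)/2$. We use deterministic controls with $|\phi(k)-k|\le k/4$. By Chebyshev's inequality, starting from a large state $k$, with probability $1-O(k^{-1/3})$ all later steps satisfy
$$\Big|\frac{Z_{l+1}}{2\phi(Z_l)}-1\Big|\le Z_l^{-1/3},\qquad Z_{l+1}\ge1.4\,Z_l.\tag{19}$$
This bound is uniform over such controls.

*One modification.* Suppose $\phi(k)=k$ for large $k$, and fix $\delta\in(0,1/4]$. By (19), $W_0=\lim2^{-l}Z_l$ exists and is positive on $\mathcal S$. Choose $I=(w,(1+\delta)w)$ such that $P[W_0\in I]>0$ and no endpoint of any $2^iI$, $i\in\mathbb Z$, is an atom of $W_0$. For large $n$ let $L=\lceil2^{n-2}w\rceil$. Redefine
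$$\phi(k)=L\ \text{ on }[L,(1+\delta)L],\qquad\phi(k)=\lfloor(1+\delta)k\rfloor\ \text{ on }(2L,\,2L+L^{2/3}].$$
With probability tending to one, the old and new processes agree up to generation $\lfloor n/2\rfloor$, and the following holds on $\mathcal S$.

- If $W_0\in2^iI$ for some $i\ge0$, then $M_{n-2-i}=L$. To first order, the later generations are enlarged by the factor $1+\delta$ exactly when $U_{n-2-i}>0$.
- Otherwise, the sizes $M_l$, $l<n$, are determined to first order by $\mathcal F_{\lfloor n/2\rfloor}$.

Condition on $\mathcal F_{\lfloor n/2\rfloor}$. For fixed $j$, the variables $U_l/\sqrt{M_l}$ of the last $j$ generations converge to independent standard normals, by successive use of the central limit theorem. The earlier generations contribute $O_P(2^{(n-j)/2})$ to $\sum_{l<n}U_l$. Let $j\to\infty$. In the second case, the conditional probability of $\{T_\Delta[f]\le0\}$ tends to $1/2$. In the first case it tends to
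$$\tfrac12+E\big[\Phi(-\mathcal N/s_+)-\Phi(-\mathcal N/s_-);\ \mathcal N>0\big]>\tfrac12.$$
Here $s_+^2>s_-^2>0$ are the limits of $(\Delta-L)/L$ with and without the enlargement. So there is $c>0$ such that, for every large $n$, the modified control has $F_n(0)>1/2+c$.

*Iteration.* Start from the identity control, and make such modifications with $\delta_j=4^{-j}$ at times $n_j$, $j\ge1$. Take $n_j$ so large that the intervals $[L_j,3L_j]$ are disjoint and $F_{n_i}(0)>1/2+\epsilon_{n_i}$ for all $i\le j$. This is possible because, by (19), changing the control only at very large states changes the earlier probabilities arbitrarily little. For the same reason, the limiting control has $F_{n_j}(0)\ge1/2+\epsilon_{n_j}$ for all $j$.

This control satisfies $\phi(k)/k\to1$. On $\mathcal S$, (19) holds eventually, so each sufficiently remote interval $[L_j,3L_j]$ is visited at most four times. Since $\sum_j\delta_j<\infty$, the sequence $2^{-l}Z_l$ has a positive finite limit on $\mathcal S$. Off $\mathcal S$ the process dies out, because $p_0>0$. Thus (H4) holds. ∎

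**Proof of Corollary 5.** By (6), $\sum_lP[\mathcal S\setminus\mathcal R_l]<\infty$ and $M_l\to\infty$ a.s. on $\mathcal S$. Hence $\rho^{-l}M_l$, and with it $\rho^{-n}\Delta$, converges there to a positive finite limit. By Lemma 8(ii), $\rho^{n/2}\Delta^{-1/2}1_{\mathcal S}$ is bounded in $L^s$ for some $s>1$. It therefore converges in $L^1$ to $W^{-1/2}1_{\mathcal S}$.

If $p$ has finite support, then $|\mu_N|\le C\sum_kE\chi_k^2\le C$. Theorem 2(i) gives (i).

For the geometric and Poisson laws, $p_{k+1}/p_k\le c<1$ for large $k$. Let $k_N=\max\{k:Np_k\ge1\}$, with $k_N=0$ if this set is empty. Lemma 11 gives
$$\mu_N=\tfrac12A''(0)\sum_{k\le k_N}u_k(\theta_0)+O(1+k_N).$$
In the geometric case,
$$u_k=\frac1{\theta_0}-\frac k{1-\theta_0},\qquad\sigma^{-1}=\theta_0\sqrt{1-\theta_0},\qquad k_N\sim\frac{\log N}{|\log(1-\theta_0)|}.$$
In the Poisson case,
$$u_k=\frac k{\theta_0}-1,\qquad\sigma^{-1}=\sqrt{\theta_0},\qquad k_N\sim\frac{\log N}{\log\log N}.$$
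The Hellinger distance has $A''(0)=-1/2$, and the negative exponential disparity has $A''(0)=0$. On $\mathcal S$, the ratio $k_\Delta/k_{\lfloor\rho^n\rfloor}$ tends to one, and its moments are bounded by Lemma 8(i). So we may pass to the limit inside the expectation defining $b_n$, which gives (ii)–(iv). ∎
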